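\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rm}{R_{\mathrm{maj}}}
\DeclareMathOperator{\sgn}{sgn}

\title[The Exact Error of the Majority Rule]
{Broadcasting on Random Trees: The Exact Error of the Majority Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bit is passed from the root of a randomly growing tree to all other vertices, and each edge corrupts it with probability $q$. The majority rule guesses that the original bit is the one seen most often. Kardas, Shneer and Wachtel bounded its limiting error probability for a two-parameter family of trees that includes uniform, preferential and bounded-degree attachment. We compute this probability exactly, for every tree in the family and every $q\in[0,1]$. The proof rests on an explicit bounded martingale. From the formula we obtain the best constant in the linear bound on $[0,1/2]$, the exact slope at $q=0$ and a square-root law at the threshold. For uniform recursive trees the best constant is $2$, while the known one was $8$. For plane-oriented recursive trees the error equals $\frac12(1-\sqrt{1-2q})$ for $q\le1/2$.
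\end{abstract}

\maketitle

\section{Introduction}

Suppose that a tree grows one vertex at a time, and that each new vertex receives a noisy copy of the colour of its parent. An observer who sees the final coloured tree, but not the order of arrival, wants to recover the colour of the first vertex. The simplest strategy is to choose the more frequent colour. This paper determines how often that strategy fails in a large tree.

We work with the family of trees defined by Kardas, Shneer and Wachtel \cite{KSW}.

\begin{defn}[Unified recursive tree]
The tree $T_1$ consists of the root $1$. Given $T_n$, the vertex $n+1$ becomes a child of $v\in\{1,\dots,n\}$ with probability
\[
\frac{\alpha\deg_n^+(v)+\beta\mathbf 1_{\{v\ne1\}}+1}{(\alpha+\beta)(n-1)+n},
\]
where $\deg_n^+(v)$ counts the children of $v$ in $T_n$. The pair $(\alpha,\beta)$ is {\it admissible} if either $\alpha\ge0$, $\beta\ge-1$ and $\alpha+\beta>-1$, or $\alpha=-1/D_1$ and $\beta=D_2/D_1-1$ for some integers $D_1\ge1$, $D_2\ge2$.
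\end{defn}

Very simple increasing trees correspond to $\beta=0$, and shape exchangeable trees to $\beta=\alpha$.

\begin{defn}[Broadcasting process]
Let $B_1,Z_2,Z_3,\dots$ be independent random signs, independent of the trees, with $\PP(B_1=1)=1/2$ and $\PP(Z_n=-1)=q$. The root has colour $B_1$. The colour $B_n$ of a vertex $n\ge2$ is $Z_n$ times the colour of its parent.
\end{defn}

\begin{defn}[Majority rule]
The {\it majority rule} returns the sign of $\Delta(n):=B_1+\dots+B_n$, and tosses a fair coin if $\Delta(n)=0$. We write $\Rm(n,q)$ for the probability that its answer differs from $B_1$, and put $\Rm(q):=\limsup_{n\to\infty}\Rm(n,q)$.
\end{defn}

Throughout the paper,
\[
w:=\frac1{\alpha+\beta+1},\qquad
\lambda:=\frac{\beta+1}{\alpha+\beta+1}\in[0,2],\qquad
a:=1-2\lambda q .
\]

The first results are due to Addario-Berry, Devroye, Lugosi and Velona \cite{ADLV}. For uniform and linear preferential attachment they proved that $\Rm(q)=O(q)$ and located the noise level at which majority becomes useless. Althaus, Hartung and Steiner \cite{AHS} treated all very simple increasing and shape exchangeable trees. They showed that $\Rm(q)=O(\sqrt q)$ and, using the urn limit theorems of Janson \cite{Janson}, that $\Rm(q)=1/2$ if $a\le1/2$.

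The closest work is \cite{KSW}. Its main theorem states that, for $q<1/2$ and $a>1/2$,
\begin{equation}\label{eq:KSW}
\Rm(q)\le\frac{\Gamma^2(w+a)}{\Gamma(w)\Gamma(w+2a)}\left(\alpha+1+\frac{\beta+1}{2a-1}\right)-1 .
\end{equation}
The right hand side is the variance of a martingale limit, and it diverges as $a\downarrow1/2$. For uniform trees it equals $4q+O(q^2)$ and leads to $\Rm(q)\le8q$.

Our aim is to replace \eqref{eq:KSW} by an equality. Set
\[
s(x):=(1-q)\sin x+q\sin((1-2\lambda)x),\qquad
c(x):=(1-q)\cos x+q\cos((1-2\lambda)x)
\]
and, for $a>1/2$,
\begin{equation}\label{eq:r}
r(x):=\cos x-2q\int_0^x\frac{\sin^2\lambda y}{s(y)}\exp\left(\int_y^x\frac{c(t)}{s(t)}\,dt\right)dy,
\qquad 0\le x\le\frac\pi2 .
\end{equation}
By Lemma~\ref{lem:r} below, $r$ is well defined and has exactly one zero $x_*$ in $(0,\pi/2]$. We use the convention $\sgn0=0$.

\begin{theo}\label{thm:main}
For every admissible pair $(\alpha,\beta)$ and every $q\in[0,1]$, the sequence $\Rm(n,q)$ converges. If $a\le1/2$, then $\Rm(q)=1/2$. If $a>1/2$, then
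\begin{equation}\label{eq:main}
\Rm(q)=\frac12-\sgn(1-2q)\,\frac a\pi\int_0^{x_*}r(x)^{w-1}\,\frac{\sin wx}{s(x)}\,dx .
\end{equation}
\end{theo}

This formula allows us to find the best constant in the linear bound for the whole family.

\begin{theo}\label{thm:linear}
For every admissible pair $(\alpha,\beta)$,
\begin{equation}\label{eq:linear}
\Rm(q)\le\frac{2(\beta+1)}{\alpha+\beta+1}\,q\quad\text{for all }q\in[0,1/2).
\end{equation}
If $\alpha\le\beta+1$, no smaller constant is possible. In all cases,
\[
\sup_{0<q\le1/2}\frac{\Rm(q)}q=\max\{1,2\lambda\}.
\]
\end{theo}

If $\alpha>\beta+1$, then \eqref{eq:linear} gives $\Rm(q)\le\lambda<1/2$ on $[0,1/2)$, so the error jumps at $q=1/2$. If $\alpha\le\beta+1$, it approaches $1/2$ continuously, as the second part of the next result shows.

\begin{coro}\label{cor:asymp}
For every admissible pair, as $q\downarrow0$,
\begin{equation}\label{eq:slope}
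\Rm(q)=\left(\lambda+\frac2\pi\int_0^{\pi/2}\cos^wx\,\frac{\sin(\lambda x)\sin(\beta wx)}{\sin^2x}\,dx\right)q+O(q^2).
\end{equation}
In particular, $\Rm(q)=q/(\alpha+1)+O(q^2)$ for very simple increasing trees. If $\alpha\le\beta+1$, then, as $q\uparrow q_c:=1/(4\lambda)$,
\begin{equation}\label{eq:crit}
\frac12-\Rm(q)\sim\frac{\Gamma(w+1)}{\Gamma(w+1/2)}\sqrt{\frac{2(q_c-q)}\pi}.
\end{equation}
\end{coro}

For the two most familiar models we can say more.

\begin{coro}\label{cor:examples}
For the uniform recursive tree $(\alpha=\beta=0)$,
\[
\frac{1-\sqrt{1-4q}}2\le\Rm(q)\le\frac q{1-2q}\quad\text{for all }q\in[0,1/4].
\]
For the plane-oriented recursive tree $(\alpha=1$, $\beta=0)$,
\[
\Rm(q)=\frac{1-\sqrt{1-2q}}2\quad\text{for all }q\in[0,1/2].
\]
\end{coro}

Thus $q<\Rm(q)\le2q$ on the uniform tree for all $q\in(0,1/2)$. The rule that returns the colour of a centroid has limiting error at most $q$ by \cite[Theorem~4]{ADLV}. It is therefore strictly better than majority on this whole interval.

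Two ingredients of the proof of Theorem~\ref{thm:main} come from earlier work. The random walk description of the colours is due to \cite{AHS}, and the martingale that links the weighted and unweighted imbalances is due to \cite{KSW}. The new ingredient is a bounded martingale whose limit is the eventual sign of the weighted imbalance. Its form was suggested by Fourier inversion and by the method of solving balanced urns through differential equations. That method was developed by Flajolet, Gabarr\'o and Pekari \cite{FGP}, by Morcrette and Mahmoud \cite{MM} and, for characteristic functions of limit laws, by Chauvin, Pouyanne and Sahnoun \cite{CPS}. For $\alpha=\beta=0$ the process $\Delta(n)$ is the elephant random walk, whose limit law is analysed by related methods in \cite{GLRS}. No results from these papers are needed below.

\section{Random walk representation and a new martingale}\label{sec:walk}

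By symmetry we condition on $B_1=1$ from now on. Then
\begin{equation}\label{eq:sign}
1-2\Rm(n,q)=\E[\sgn\Delta(n)].
\end{equation}
Give the vertex $v$ of $T_n$ the weight $w(\alpha\deg_n^+(v)+\beta\mathbf 1_{\{v\ne1\}}+1)$. The total weight is $N(n)=w+n-1$. Let $S(n)$ be the total weight of colour $1$ minus that of colour $-1$, so that $S(1)=w$. Let $\mathcal F_n$ be the history up to time $n$, and let $\chi_n$ be the colour of the parent of $n$.

A new vertex has weight $\lambda$, and it changes the weight of its parent by $1-\lambda$. Hence, with $\xi_n:=1-\lambda+\lambda Z_n$,
\begin{equation}\label{eq:chain}
\begin{gathered}
\PP(\chi_{n+1}=\pm1\mid\mathcal F_n)=\frac{N(n)\pm S(n)}{2N(n)},\\
N(n+1)=N(n)+1,\qquad S(n+1)=S(n)+\chi_{n+1}\xi_{n+1},
\end{gathered}
\end{equation}
and $\Delta(n+1)=\Delta(n)+\chi_{n+1}Z_{n+1}$. Here $Z_{n+1}$ is independent of $(\mathcal F_n,\chi_{n+1})$. Writing $\gamma:=1-2q$, and $(Z,\xi)$ for a copy of $(Z_n,\xi_n)$, we have
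\[
\E Z=\gamma,\qquad \E\xi=a,\qquad \E\sin(\xi x)=s(x),\qquad \E\cos(\xi x)=c(x).
\]
In particular, as observed in \cite{KSW} with a different normalisation,
\begin{equation}\label{eq:L}
L(n):=a\Delta(n)-\gamma S(n)
\end{equation}
is a martingale with bounded increments.

We shall also start the Markov chain \eqref{eq:chain} from other states. Put $\delta:=\max\{\lambda-1,0\}$. If $\lambda\le1$, let $\mathcal E$ be the set of pairs $(N,S)$ with $N>0$ and $|S|\le N$. The case $\lambda>1$ occurs exactly when $\alpha<0$, and then $\delta=1/(D_2-1)$ and $w=D_1\delta$. In this case we require in addition that $(N\pm S)/2\in\delta\mathbb Z$. The weight of a colour can decrease only when it is positive, and only by $\delta$. So in both cases $\mathcal E$ contains $(w,w)$, and the chain never leaves $\mathcal E$.

\begin{lema}\label{lem:r}
Assume that $a>1/2$. Then $s>0$ on $(0,\pi/2]$, and the function $r$ is well defined and satisfies
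\begin{equation}\label{eq:ode}
c(x)r(x)-s(x)r'(x)=1,\qquad 0<x\le\pi/2 .
\end{equation}
It has exactly one zero $x_*\in(0,\pi/2]$, and this zero is simple. Moreover,
\begin{equation}\label{eq:r-zero}
r(x)=1-\frac{\sigma^2x^2}2\bigl(1+O(x^2)\bigr),\qquad
\sigma^2:=1+\frac{4q\lambda^2}{2a-1},
\end{equation}
where the implied constant does not depend on $q$.
\end{lema}

\begin{proof}
The addition formulas give
\begin{gather}
s(x)=\sin x-2q\sin(\lambda x)\cos((1-\lambda)x),\label{eq:s}\\
c(x)\cos x+s(x)\sin x=1-2q\sin^2\lambda x,\qquad
c(x)\sin x-s(x)\cos x=q\sin2\lambda x.\label{eq:trig}
\end{gather}
Since $2q\lambda<1/2$, \eqref{eq:s} implies $s(x)\ge(2/\pi-1/2)x>0$. Uniformly in $q$ we have $s(x)=ax(1+O(x^2))$ and $c(x)/s(x)=1/(ax)+O(x)$. The integrand in \eqref{eq:r} therefore equals
\[
\frac{\lambda^2y}a\left(\frac xy\right)^{1/a}\bigl(1+O(x^2)\bigr).
\]
It is integrable at $y=0$ because $a>1/2$, and integration yields \eqref{eq:r-zero}.

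The function $f:=\cos-\,r$ satisfies $sf'-cf=2q\sin^2\lambda x$. Together with \eqref{eq:trig}, this proves \eqref{eq:ode}. Finally, $r(0)=1$ and $r(\pi/2)\le0$, while $r'=-1/s<0$ at every zero of $r$. So the zero is unique and simple.
\end{proof}

For $a>1/2$, $N>0$ and $S\in\mathbb R$ we define
\begin{equation}\label{eq:h}
h(N,S):=\frac{2a}\pi\int_0^{x_*}r(x)^{N-1}\,\frac{\sin Sx}{s(x)}\,dx .
\end{equation}
The integral converges because the zero $x_*$ is simple.

\begin{lema}\label{lem:mart}
If $a>1/2$, then $H(n):=h(N(n),S(n))$ is a martingale for every initial state in $\mathcal E$.
\end{lema}

\begin{proof}
In one step from the state $(N,S)$,
\[
\E\sin\bigl((S+\chi\xi)x\bigr)=c(x)\sin Sx+\frac SN\,s(x)\cos Sx .
\]
Consequently,
\begin{equation}\label{eq:step}
\E h(N+1,S+\chi\xi)=\frac{2a}\pi\int_0^{x_*}r^N\left(\frac cs\,\sin Sx+\frac SN\cos Sx\right)dx .
\end{equation}
Integrate the second term by parts. There are no boundary terms, since $r^N\sin Sx$ vanishes at $0$ and at $x_*$. The right hand side becomes
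\[
\frac{2a}\pi\int_0^{x_*}r^{N-1}\,\frac{cr-sr'}{s}\,\sin Sx\,dx,
\]
which is $h(N,S)$ by \eqref{eq:ode}.
\end{proof}

Put $J(N):=h(N,N)$ and $K_\nu(x):=\sin(\nu x)/\sin x$. Taking $S=N$ in \eqref{eq:step} and using \eqref{eq:trig}, we get a second formula for $J$:
\begin{equation}\label{eq:J}
J(N)=\frac{2a}\pi\int_0^{x_*}r(x)^N\left(K_{N+1}(x)+q\,\frac{\sin(Nx)\sin(2\lambda x)}{s(x)\sin x}\right)dx .
\end{equation}

\section{Central limit theorem for $\Delta(n)$ when $a\le1/2$}

For $\beta\in\{0,\alpha\}$ a result of the following type was deduced in \cite{AHS} from \cite{Janson}. We give a direct proof that covers all parameters.

\begin{lema}\label{lem:clt}
If $a\le1/2$ and $q\ne1/2$, then there are numbers $V_n>0$ such that $\Delta(n)/\sqrt{V_n}$ converges in distribution to $\mathcal N(0,1)$.
\end{lema}

\begin{proof}
Put $U(n):=S(n)/N(n)$. Since $|\xi|\le3$, \eqref{eq:chain} gives
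\[
\E S^2(n+1)=\left(1+\frac{2a}{N(n)}\right)\E S^2(n)+\E\xi^2
\le\frac{N(n+1)}{N(n)}\,\E S^2(n)+9 .
\]
Hence $\E S^2(n)=O(n\log n)$ and $\E U^2(n)\to0$. It also follows from \eqref{eq:chain} that, for $j\le n$,
\[
\E[\Delta(n)\mid\mathcal F_j]=\Delta(j)+\gamma g_{j,n}S(j),\qquad
g_{j,n}:=\sum_{l=j}^{n-1}\frac1{N(l)}\prod_{i=j}^{l-1}\left(1+\frac a{N(i)}\right).
\]
Set $Y_{j,n}:=Z_j+\gamma g_{j,n}\xi_j$ and $V_n:=\sum_{j=2}^n\E Y_{j,n}^2$. Then $\Delta(n)-\E\Delta(n)$ is the sum of the martingale differences
\[
\chi_jY_{j,n}-U(j-1)\,\E Y_{j,n},\qquad 2\le j\le n,
\]
and their conditional variances add up to
\begin{equation}\label{eq:condvar}
V_n-\sum_{j=2}^nU^2(j-1)(\E Y_{j,n})^2 .
\end{equation}

Let $a':=\max\{a,1/4\}$, and let $C,c_0$ denote positive constants that do not depend on $j,l,n$. The product in $g_{j,n}$ has modulus at most $C(l/j)^{a'}$. Therefore $|Y_{j,n}|\le Cn^{a'}$ and $|\E\Delta(n)|\le Cn^{a'}$. Also, $|g_{j,n}|\le C(n-j)/n$ for $j\ge n/2$. So $|Y_{j,n}|\ge1/2$ for a positive proportion of the indices, and $V_n\ge c_0n$. If $a=1/2$, then $g_{j,n}\ge c_0\sqrt{n/j}$ for $j\le n/2$. As $\E Y_{j,n}=\gamma(1+ag_{j,n})$ and $\gamma\ne0$, we then have $V_n\ge c_0n\log n$.

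In all cases $n^{a'}=o(\sqrt{V_n})$. Thus $\E\Delta(n)$ and the martingale differences are bounded by a deterministic sequence that is $o(\sqrt{V_n})$, and the Lindeberg condition holds. Since $\E U^2(j)\to0$, the sum in \eqref{eq:condvar} has expectation $o(V_n)$. So \eqref{eq:condvar}, divided by $V_n$, tends to $1$ in probability. These are the two hypotheses of the central limit theorem for martingale arrays \cite[Theorem~35.12]{Bill}.
\end{proof}

\section{Asymptotic properties of $H(n)$}

In this section $a>1/2$, and $\Phi$ is the standard normal distribution function.

\begin{lema}\label{lem:h}
As $N\to\infty$,
\begin{equation}\label{eq:h-global}
\sup_{S\in\mathbb R}\left|h(N+1,S)-2\Phi\left(\frac S{\sigma\sqrt N}\right)+1\right|\to0 .
\end{equation}
If $t\neq0$ is fixed and $S/\sqrt N\to\zeta\in\mathbb R$, then
\begin{equation}\label{eq:h-local}
\sqrt N\bigl(h(N+1,S+t)-h(N+1,S-t)\bigr)\to\frac{4t}\sigma\,\Phi'(\zeta/\sigma)\ne0 .
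\end{equation}
\end{lema}

\begin{proof}
Let $r_+$ be equal to $r$ on $[0,x_*]$ and to $0$ on $(x_*,\infty)$. By \eqref{eq:r-zero} and the inequality $r\le\cos$,
\begin{equation}\label{eq:rN}
1-Cy^2\le r_+^N(y/\sqrt N)\le e^{-y^2/2},\qquad
r_+^N(y/\sqrt N)\to e^{-\sigma^2y^2/2},
\end{equation}
where the bounds hold for all $N\ge1$ and $y\ge0$. Since $a/s(x)=1/x+O(x)$, replacing $a/s(x)$ by $1/x$ in $h(N+1,S)$ costs $O(1/N)$, uniformly in $S$. Furthermore,
\[
2\Phi\left(\frac S{\sigma\sqrt N}\right)-1=\frac2\pi\int_0^\infty e^{-N\sigma^2x^2/2}\,\frac{\sin Sx}x\,dx .
\]
The supremum in \eqref{eq:h-global} is therefore at most
\[
\frac2\pi\int_0^\infty\left|r_+^N(y/\sqrt N)-e^{-\sigma^2y^2/2}\right|\frac{dy}y+O(1/N).
\]
This tends to zero by \eqref{eq:rN} and dominated convergence.

The left hand side of \eqref{eq:h-local} equals
\[
\frac{4a\sqrt N}\pi\int_0^{x_*}r^N(x)\cos(Sx)\,\frac{\sin tx}{s(x)}\,dx .
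\]
After the substitution $x=y/\sqrt N$, dominated convergence gives the limit
\[
\frac{4t}\pi\int_0^\infty e^{-\sigma^2y^2/2}\cos(\zeta y)\,dy=\frac{4t}\sigma\,\Phi'(\zeta/\sigma).\qedhere
\]
\end{proof}

\begin{lema}\label{lem:limit}
Start the chain \eqref{eq:chain} from any $(N,S)\in\mathcal E$. Then there is a random sign $\varepsilon\in\{-1,1\}$ such that $\varepsilon S(n)/\sqrt n\to+\infty$ almost surely, and
\[
\E\varepsilon=h(N,S).
\]
\end{lema}

\begin{proof}
Each $H(n)$ takes finitely many values. So \eqref{eq:h-global} shows that the martingale $H(n)$ is bounded, and hence converges almost surely. Using \eqref{eq:h-global} again, we see that $S(n)/\sqrt n$ has an almost sure limit $\zeta\in[-\infty,\infty]$.

Since $\E\xi>0$, the variable $\xi$ has an atom $t\ne0$. On the event $\{|\zeta|<\infty\}$ we have $S(n)/N(n)\to0$. On this event the conditional probabilities of the two moves $S(n)\mapsto S(n)\pm t$ are therefore eventually bounded away from zero, and \eqref{eq:h-local} gives
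\[
\liminf_{n\to\infty}\,n\operatorname{Var}(H(n+1)\mid\mathcal F_n)>0 .
\]
But the sum of the conditional variances of a bounded martingale has finite expectation. Thus $|\zeta|=\infty$ almost surely. Put $\varepsilon:=\sgn\zeta$. Then $H(n)\to\varepsilon$, and bounded convergence yields $\E\varepsilon=H(1)$.
\end{proof}

This interpretation of $h$ lets us compare different initial weights.

\begin{lema}\label{lem:shift}
If $q\le1/2$ and $(N,N)\in\mathcal E$, then
\[
\gamma J(N+1)\le J(N)\le J(N+1).
\]
\end{lema}

\begin{proof}
We first show that $h$ is nondecreasing in $S$ on $\mathcal E$. Take two states with the same total weight and with $S\le S'$. Couple the colours of the parents so that $\chi\le\chi'$; they then coincide if $S=S'$. If $\chi=\chi'$, use the same flip variable in both chains, which leaves $S'-S$ unchanged. If $\chi<\chi'$, couple the flip variables so that they are not both $-1$. This is possible because $q\le1/2$.

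In the latter case $S'-S$ changes by $\xi+\xi'\ge2-2\lambda\ge-2\delta$. If $\delta>0$, then $S'-S$ was a positive multiple of $2\delta$ before the step. So the order is always preserved, and monotonicity follows from Lemma~\ref{lem:limit}.

As $h$ is odd in $S$, we get $|h(N+1,N+1-2\lambda)|\le J(N+1)$. By Lemma~\ref{lem:mart},
\[
J(N)=(1-q)J(N+1)+q\,h(N+1,N+1-2\lambda),
\]
and both inequalities follow.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $q=1/2$, then $B_2,B_3,\dots$ are independent fair signs, so $\E[\sgn\Delta(n)]\to0$. If $q\ne1/2$ and $a\le1/2$, the same conclusion follows from Lemma~\ref{lem:clt}.

Now let $q\ne1/2$ and $a>1/2$. By \eqref{eq:L},
\[
\frac{a\Delta(n)}{\sqrt n}=\frac{\gamma S(n)}{\sqrt n}+\frac{L(n)}{\sqrt n}.
\]
The last term is bounded in $L^2$. Lemma~\ref{lem:limit} thus implies that $\sgn\Delta(n)\to\varepsilon\sgn\gamma$ in probability, and so
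\[
\E[\sgn\Delta(n)]\to J(w)\sgn\gamma .
\]
In view of \eqref{eq:sign} and \eqref{eq:h}, this is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
In both regimes $\Rm(q)=(1-J(w))/2$, and we use \eqref{eq:J}. The expression in brackets there extends smoothly to $x=0$.

Substituting $y=tx$ in \eqref{eq:r}, we obtain
\[
r(x)=\cos x-2qx^2\int_0^1t^{1-1/a}\,\Theta(t,x,q)\,dt
\]
with a smooth function $\Theta$. Hence $r$ is smooth in $(x,q)$ near $[0,\pi/2]\times\{0\}$, and its simple zero $x_*$ is smooth in $q$. We may write $r(ux_*)=(1-u)\tilde r(u,q)$ for $u\in[0,1]$, with $\tilde r$ smooth and positive. The substitution $x=ux_*$ then shows that $J(w)$ is smooth in $q$ near $0$. It also shows that the derivative of $J(w)$ is the limit, as $u_0\uparrow1$, of the derivatives of the integrals truncated at $u_0x_*$. The endpoint term in Leibniz's rule is $O((1-u_0)^w)$ and disappears in this limit.

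At $q=0$ we have $s=\sin$, $r=\cos$, $J(w)=1$ and $\partial_qr(x)=-2F(x)\sin x$, where
\begin{equation}\label{eq:F}
F(x):=\int_0^xK_\lambda^2(y)\,dy .
\end{equation}
Therefore,
\begin{align*}
\partial_qJ(w)\big|_{q=0}=-2\lambda
&-\frac4\pi\int_0^{\pi/2}w\cos^{w-1}x\,\sin((w+1)x)\,F(x)\,dx\\
&+\frac2\pi\int_0^{\pi/2}\cos^wx\,\frac{\sin(wx)\sin(2\lambda x)}{\sin^2x}\,dx .
\end{align*}
Since $(\cos^wx\cos wx)'=-w\cos^{w-1}x\sin((w+1)x)$, integration by parts turns the first integral into $\int_0^{\pi/2}\cos^wx\cos(wx)K_\lambda^2(x)\,dx$. Hence
\[
\partial_qJ(w)\big|_{q=0}=-2\lambda-\frac4\pi\int_0^{\pi/2}\cos^wx\,\frac{\sin(\lambda x)\sin((\lambda-w)x)}{\sin^2x}\,dx .
\]
As $\lambda-w=\beta w$, this proves \eqref{eq:slope}.

If $q\uparrow q_c$, then $\sigma^2\sim1/(4(q_c-q))$. Because \eqref{eq:r-zero} is uniform in $q$, we get $x_*\sim\sqrt2/\sigma$ and $r(ux_*)\to1-u^2$ uniformly on $[0,1]$. The expression in brackets in \eqref{eq:J} tends to $2w+1$ uniformly on $[0,x_*]$. Consequently,
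\[
J(w)\sim\frac{(2w+1)x_*}\pi\int_0^1(1-u^2)^w\,du=\frac{x_*}{\sqrt\pi}\,\frac{\Gamma(w+1)}{\Gamma(w+1/2)},
\]
which gives \eqref{eq:crit}.
\end{proof}

\section{The optimal linear in $q$ bound}

If $\lambda q=0$, then $\xi=1$ almost surely, and Lemma~\ref{lem:limit} gives $J(w)=1$. If $a\le1/2$, then $\Rm(q)=1/2\le2\lambda q$. So in proving \eqref{eq:linear} we may assume that $q<1/2$ and $1/2<a<1$. The claim then reads
\begin{equation}\label{eq:goal}
J(w)\ge2a-1 .
\end{equation}
Lemma~\ref{lem:shift} will reduce the problem to initial weights for which the integrands do not oscillate. We then compare $r$ with a rescaled version of the noiseless solution $\cos x$. Set
\[
A:=\frac{1-a}{2a-1},\qquad k:=1+A=\frac a{2a-1},\qquad b:=\frac{A\delta}\lambda .
\]

Two elementary facts are used repeatedly. First, for $t\in[0,\pi/2]$ we have $\sin\ell t\ge\ell\sin t$ if $\ell\in[0,1]$, and $\sin\ell t\le\ell\sin t$ if $\ell\in[1,4]$. Second, by Euler's product for the sine, there are constants $d_j>0$ such that
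\begin{equation}\label{eq:psi}
\psi_\nu(x):=\log\frac\nu{K_\nu(x)}=\sum_{j\ge1}d_j(\nu^{2j}-1)x^{2j},
\qquad \nu>0,\quad 0<x\max\{1,\nu\}<\pi .
\end{equation}
In particular, on this range $K_\nu$ is increasing if $\nu<1$ and decreasing if $\nu>1$.

\begin{lema}\label{lem:compare}
Let $0<x_1\le\pi/2$, and let $\varphi\in C^1[0,x_1]$ satisfy $\varphi(x)=1+O(x^2)$. If $c\varphi-s\varphi'\ge1$ on $[0,x_1]$, then $r\ge\varphi$ there. The same holds with both inequalities reversed.
\end{lema}

\begin{proof}
The function $\omega(x):=\exp(-\int_x^{\pi/2}c/s)$ is of order $x^{1/a}$ near $0$. Since $1/a<2$, the ratio $(r-\varphi)/\omega$ tends to $0$ as $x\downarrow0$. By \eqref{eq:ode}, its derivative is $(c\varphi-s\varphi'-1)/(s\omega)$.
\end{proof}

\begin{lema}\label{lem:lower}
For $0\le x\le\pi/(2k)$,
\[
r(x)\ge\cos kx-b\sin(\lambda x)\sin x .
\]
\end{lema}

\begin{proof}
By concavity, $\cos x-Ax\sin x\ge\cos kx\geq0$ on this interval. So it is enough to show that $r\ge\varphi:=\cos x-AG(x)\sin x$ for some function $G$ with
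\begin{equation}\label{eq:G0}
G(x)\le x+\frac\delta\lambda\sin\lambda x .
\end{equation}

{\it Case $\lambda\le1/2$.} Take $G(x)=\tan(x/2)\le x$. Then $\varphi(x)=(a\cos x-1+a)/(2a-1)$ is nonnegative and decreasing on $[0,\pi/(2k)]$, and
\begin{equation}\label{eq:half}
(1-a+a\cos x)\varphi(x)-a\sin x\,\varphi'(x)=1 .
\end{equation}
With $\rho:=1-2\lambda\in[0,1]$, concavity gives $\sin\rho x\ge\rho\sin x$ and $\cos\rho x\ge1-\rho+\rho\cos x$. Hence $s(x)\ge a\sin x$ and $c(x)\ge1-a+a\cos x$, and Lemma~\ref{lem:compare} applies.

For $\lambda>1/2$ put $m:=2\lambda-1$. Then $s(x)=(2a-1)\sin x+q\bigl((2m+1)\sin x-\sin mx\bigr)$. Using this, \eqref{eq:trig} and $A(2a-1)=2\lambda q$, we find
\begin{align*}
c\varphi-s\varphi'-1={}&2q\bigl(\lambda G'\sin^2x-\sin^2\lambda x\bigr)\\
&+Aq\Bigl(\bigl((2m+1)\sin x-\sin mx\bigr)G'\sin x-G\sin2\lambda x\Bigr).
\end{align*}
By Lemma~\ref{lem:compare}, it suffices to find a smooth $G$ with $G(0)=0$ that satisfies, on $(0,\pi/2)$, the bound \eqref{eq:G0} and
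\begin{gather}
\lambda G'\ge K_\lambda^2,\label{eq:G1}\\
\bigl((2m+1)\sin x-\sin mx\bigr)G'\sin x\ge G\sin2\lambda x .\label{eq:G2}
\end{gather}

{\it Case $1/2<\lambda\le2/3$.} Take $G(x)=2\lambda\tan(x/2)\le4\lambda x/\pi\le x$. Then \eqref{eq:G1} reduces to $2\lambda\sin(x/2)\ge\sin\lambda x$. Since $G'\sin x=G$, \eqref{eq:G2} follows from
\[
\sin mx+\sin2\lambda x=2\sin\frac{(2m+1)x}2\cos\frac x2\le(2m+1)\sin x .
\]

{\it Case $2/3<\lambda<1$.} Take $G=F/\lambda$, with $F$ from \eqref{eq:F}. Then \eqref{eq:G1} is an equality. The classical identity $\cos2\lambda x={}_2F_1(-\lambda,\lambda;\frac12;\sin^2x)$ shows that $K_\lambda^2$ is a power series in $\sin^2x$ with nonnegative coefficients. It is thus convex in $\sin^2x$. Its values at the endpoints are $\lambda^2$ and
\[
1-\sin^2\frac{(1-\lambda)\pi}2\le1-(1-\lambda)^2=\lambda^2+2\lambda(1-\lambda).
\]
Hence $K_\lambda^2\le\lambda^2+2\lambda(1-\lambda)\sin^2x$. As $\int_0^x2\sin^2y\,dy\le x$, we get $F(x)\le\lambda x$, which is \eqref{eq:G0}.

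The function $z:=K_m(x)$ is increasing, and $z\ge m>1/3$. So $F'(x)\cos^2((1-\lambda)x)=(1+z)^2/4$ is increasing too. This yields
\[
F(x)\le F'(x)\cos^2((1-\lambda)x)\int_0^x\frac{dy}{\cos^2((1-\lambda)y)}
=F'(x)\,\frac{\sin((1-m)x)}{1-m}.
\]
Since $\sin((1-m)x)\sin2\lambda x=(1-z^2)\sin^2x$, the inequality \eqref{eq:G2} follows from
\[
(1-m)(2m+1-z)-(1-z^2)=(z-m)(z+2m-1)\ge0 .
\]

{\it Case $1\le\lambda\le2$.} Take $G(x)=x+\frac\delta\lambda\sin\lambda x$, and put $p:=2(1-1/\lambda)\in[0,1]$. Concavity of $t\mapsto1-t^{2j}$ on $[1/2,1]$ gives $1-\lambda^{-2j}\ge p(1-4^{-j})$. Comparing coefficients in \eqref{eq:psi}, we obtain
\[
\psi_\lambda(x)\ge p\,\psi_2(\lambda x/2)=-p\log\cos(\lambda x/2).
\]
By Bernoulli's inequality,
\[
K_\lambda^2(x)\le\lambda^2\left(1-\sin^2\frac{\lambda x}2\right)^p
\le\lambda^2\left(1-p\sin^2\frac{\lambda x}2\right)=\lambda G'(x),
\]
which is \eqref{eq:G1}. Next, $\sin mx\le m\sin x$, so the left hand side of \eqref{eq:G2} is at least $2\lambda G'\sin^2x\ge2\sin^2\lambda x$. The right hand side is at most $2\sin^2\lambda x$, because $0\le G\le\lambda x$ and $t\cos t\le\sin t$ on $[0,\pi]$.
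\end{proof}

\begin{lema}\label{lem:integral}
For $\nu>0$ and $y_0\in(0,\pi/2]$,
\[
\int_0^{y_0}(\cos y-\cot y_0\sin y)^\nu K_{\nu+1}(y)\,dy=y_0 .
\]
\end{lema}

\begin{proof}
Put $g:=\cot y_0$ and substitute $z=\cot y-g$. Since $(\cot y-i)^{-1}=e^{iy}\sin y$, the integral becomes $\int_0^\infty z^\nu\operatorname{Im}(z+g-i)^{-\nu-1}dz$. Its derivative in $g$ is
\[
-(\nu+1)\operatorname{Im}\int_0^\infty\frac{z^\nu\,dz}{(z+g-i)^{\nu+2}}
=-\operatorname{Im}\frac1{g-i}=-\frac1{1+g^2}=\frac{dy_0}{dg}.
\]
Both sides of the claimed identity tend to $0$ as $y_0\downarrow0$, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Choose $\nu\in(0,1]$ such that $w-\nu$ is an integer. Then $(\nu,\nu)\in\mathcal E$, and Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:reduce}
J(w)\ge J(\nu)\ge\gamma J(\nu+1).
\end{equation}

Suppose first that $\lambda\le1$, so that $b=0$. For $N=\nu$ both terms in brackets in \eqref{eq:J} are nonnegative, and $K_{\nu+1}$ is decreasing. By Lemmas~\ref{lem:lower} and~\ref{lem:integral},
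\[
J(\nu)\ge\frac{2a}\pi\int_0^{\pi/(2k)}\cos^\nu(kx)K_{\nu+1}(kx)\,dx=\frac ak=2a-1 .
\]

Now suppose that $\lambda>1$. Then $\nu\in\delta\mathbb Z$, so $N:=\nu+1$ lies in $[\lambda,2]$. Put $x_0:=\pi/(2(k+b))$. We claim that, for $0<x\le x_0$,
\begin{equation}\label{eq:two}
\frac{a\sin Nx}{s(x)}\ge K_N(kx)\qquad\text{and}\qquad
r(x)\ge\cos kx-\cot(kx_0)\sin kx .
\end{equation}

To prove the first bound, write \eqref{eq:s} as
\[
\frac{s(x)}{a\sin x}=1+\frac{1-a}a(1-Q),\qquad Q:=\frac{K_\lambda(x)\cos\delta x}\lambda .
\]
As $\tan\delta x\le\delta\tan x$, we have $K_\lambda(x)=\cos\delta x+\cot x\sin\delta x\le\lambda\cos\delta x$. Thus $Q\ge e^{-2\psi_\lambda(x)}\ge1-2\psi_N(x)$. Moreover, $2(1-a)/a\le2A\le k^2-1$. Using \eqref{eq:psi}, we conclude that
\[
\frac{s(x)}{a\sin x}\le1+(k^2-1)\psi_N(x)\le e^{\psi_N(kx)-\psi_N(x)}=\frac{K_N(x)}{K_N(kx)},
\]
which is the first bound.

For the second bound, note that $K_k$ is decreasing and $\cos kx_0=\sin bx_0$. Hence
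\[
\cot(kx_0)\sin kx\ge\frac{\sin bx_0}{\sin x_0}\,\sin x .
\]
By Lemma~\ref{lem:lower}, it remains to check that $\sin(bx_0)/\sin x_0\ge b\sin\lambda x$. If $b\le1$, the left hand side is at least $b$. If $b>1$, then $k+b\ge1+3b$ because $A\ge2b$. So $x_0<\pi/8$ and $bx_0<\pi/6$, and therefore
\[
\frac{\sin bx_0}{\sin x_0}\ge\frac{3b}\pi>\frac{\pi b}4>b\lambda x .
\]
This proves \eqref{eq:two}, which also shows that $x_0\le x_*$.

Since $N\le2$, the integrand in \eqref{eq:h} is nonnegative for $S=N$. By \eqref{eq:two} and Lemma~\ref{lem:integral} with $y_0=kx_0$,
\[
J(\nu+1)\ge\frac{2x_0}\pi=\frac1{k+b}=\frac{2a-1}\gamma .
\]
In view of \eqref{eq:reduce}, we have proved \eqref{eq:goal}, and hence \eqref{eq:linear}, in all cases.

The condition $\alpha\le\beta+1$ means that $\lambda\ge1/2$, or $q_c\le1/2$. Then \eqref{eq:crit} gives $\Rm(q)/q\to2\lambda$ as $q\uparrow q_c$, so the constant is optimal. The last assertion follows because $\Rm(1/2)=1/2$.
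\end{proof}

\section{Uniform and plane-oriented recursive trees}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
At the endpoints of both intervals the error is $0$ or $1/2$, as claimed. So we assume that $1/2<a<1$.

For the uniform tree, $\lambda=w=1$, $s(x)=a\sin x$ and $c(x)=\cos x$. Thus \eqref{eq:main} becomes
\[
\Rm(q)=\frac12-\frac{x_*}\pi .
\]
Lemma~\ref{lem:lower} gives $x_*\ge\pi/(2k)$ with $k=(1-2q)/(1-4q)$, and this is the upper bound. For the lower bound put $\ell:=(2a-1)^{-1/2}$ and $\varphi(x):=\cos\ell x$. The function $c\varphi-s\varphi'$ equals $1$ at $0$, and on $(0,\pi/(2\ell))$ its derivative is
\[
(1-a)\,\ell\cos x\cos(\ell x)\,(\ell\tan x-\tan\ell x)\le0 .
\]
By Lemma~\ref{lem:compare}, $r\le\varphi$ on this interval. Hence $x_*\le\pi/(2\ell)=\frac\pi2\sqrt{1-4q}$.

For the plane-oriented tree, $\lambda=w=1/2$, $a=1-q$, $s(x)=a\sin x$ and $c(x)=1-a+a\cos x$. By \eqref{eq:half} and Lemma~\ref{lem:compare}, $r(x)=1-2k\sin^2(x/2)$. The substitution $\sqrt{2k}\sin(x/2)=\sin t$ gives
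\[
J(1/2)=\frac1\pi\int_0^{x_*}\frac{dx}{\cos(x/2)\sqrt{r(x)}}
=\frac2\pi\int_0^{\pi/2}\frac{\sqrt{2k}\,dt}{2k-\sin^2t}
=\frac1{\sqrt{2k-1}}=\sqrt{1-2q}.
\]
Since $\Rm(q)=(1-J(1/2))/2$, the proof is complete.
\end{proof}

\end{document}
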